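# An Unknown Noise Covariance Can Be Polynomially Worse Than the Least-Favorable One

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider minimax mean-squared error (MSE) estimation of a deterministic vector in a convex set, from one observation in Gaussian noise whose covariance lies in a convex uncertainty set. For linear estimators, this problem is exactly as hard as the problem with a known, least-favorable covariance. We show that for general estimators the principle can fail by a factor polynomial in the dimension. In every sufficiently large dimension $n$, we construct a symmetric convex parameter set and a convex covariance set such that the minimax MSE is $O(n^{-1/21})$ for every known covariance in the set, but is at least $1/5$ when the covariance is unknown. For symmetric convex parameter sets the ratio of the two risks is always $O(n)$. A second example shows that the ratio can grow as a power of $\log n$ even when all the covariances are diagonal.**

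***Index Terms*—Covariance uncertainty, least-favorable covariance, minimax estimation, nonlinear estimation.**

## I. INTRODUCTION

Robust estimators are often designed in two steps: find the worst noise covariance that is consistent with the prior information, and then design as if that covariance were known. This approach has a long history in filtering and detection [1], [2]. It rests on the principle that, when the uncertainty set is convex, not knowing the covariance is no worse than facing its least-favorable value.

Eldar [3] established this principle for the model $y=Hx+w$ with a deterministic, norm-bounded $x$. She considered linear estimators and convex sets of covariances that are jointly diagonalizable with $HH^*$, and found the minimax mean-squared error (MSE) estimator explicitly. For linear estimators, the equality of the two risks extends to all compact parameter sets and all compact convex covariance sets. Indeed, the variance is linear in the covariance and the bias does not depend on it, so the minimax theorem [4] applies.

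The principle therefore holds approximately, among all estimators, whenever linear estimators are nearly minimax. This is the case for estimating a single linear functional over a convex set in Gaussian noise [5]. For estimating the whole vector, the most general result that we know is due to Juditsky and Nemirovski [6]. They allow an arbitrary convex covariance set and a class of parameter sets called spectratopes, which includes intersections of centered ellipsoids. They construct one linear estimator whose risk is within a logarithmic factor of the largest known-covariance Gaussian risk.

Over general convex sets, such as $\ell_1$ and nuclear-norm balls, linear estimators can be far from optimal. There is some evidence for the principle here as well. With direct observations, the white-noise minimax rate over a bounded convex set [7] is attained under every sub-Gaussian noise of the same level [8]. This covers the uncertainty set $\{C\preceq\sigma^2I\}$, which has a largest element. Polynomial gaps between known and unknown covariance have been shown for estimators constrained to be differentially private [9]. We know of no such gap for unconstrained estimators when both the parameter set and the covariance set are convex.

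In this paper we show that the principle fails for general convex parameter sets, even if polylogarithmic factors are allowed. The example has $H=I$, Gaussian noise, a single observation, and squared Euclidean loss. For each known covariance in the uncertainty set, the minimax MSE tends to zero polynomially in the dimension. When the covariance is unknown, no estimator has a worst-case MSE below a fixed fraction of that of $\hat x=0$. Thus no lower-bound argument that fixes a single covariance can determine the robust risk in general. The sets are built for this purpose, and we make no such claim for familiar sets such as the $\ell_1$ ball.

The difficulty lies in the convexity. It is easy to find covariances that are harmless one at a time and confusing as a family, but their averages then tend to be harmful too. We need a confusing family all of whose averages are harmless, over a parameter set that is itself closed under averaging.

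Section II formulates the problem and states the main theorem, which is proved in Section III. Section IV gives an upper bound for arbitrary uncertainty sets, and an example within the structured uncertainty model of [3].

## II. THE PRICE OF COVARIANCE UNCERTAINTY

All spaces are real and finite dimensional, and $(\cdot)^*$ denotes the transpose. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The letter $c$ denotes a universal constant whose value may change from line to line.

We observe
$$y=Hx+w\in\mathbb R^n,\qquad w\sim\mathcal N(0,C), \tag{1}$$
where $H$ is known. The vector $x$ lies in a compact convex set $\mathcal K=-\mathcal K$, and $C$ lies in a compact convex set $\mathcal Q$ of positive definite matrices. The minimax MSE is
$$R(\mathcal K,\mathcal Q)=\inf_{\hat x}\ \sup_{x\in\mathcal K,\,C\in\mathcal Q}E\|\hat x(y)-x\|^2, \tag{2}$$
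where the infimum is over all measurable estimators. When the covariance is known to equal $C$, we write $R(\mathcal K,C)$. Clearly $R(\mathcal K,\mathcal Q)\ge\sup_{C\in\mathcal Q}R(\mathcal K,C)$. The least-favorable covariance principle asserts the reverse inequality, possibly up to a modest factor.

**Theorem 1:** *For every sufficiently large $n$ there exist*

- *a compact convex set $\mathcal K=-\mathcal K\subset\{x\in\mathbb R^n:\|x\|\le3\}$, and*
- *a compact convex set $\mathcal Q$ of covariance matrices, each satisfying $C\succeq n^{-2}I$ and $\mathrm{Tr}(C)\le5$,*

*such that in the model (1) with $H=I$,*
$$R(\mathcal K,\mathcal Q)\ge\frac15, \tag{3}$$
*whereas for every $t\ge1$,*
$$\sup_{C\in\mathcal Q}R(\mathcal K,tC)\le c\sqrt t\;n^{-1/21}. \tag{4}$$

With $t=1$, the two risks differ by a factor of at least $n^{1/21}/c$. Larger values of $t$ show that a safety margin does not restore the principle: every known covariance remains harmless after it is multiplied by, say, $n^{1/21}$. We have not optimized the exponent.

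Before proving the theorem, we describe the mechanism. The observation has two nearly orthogonal parts: a primary channel that contains $x$, and a reference channel that contains only noise. There are two kinds of noise.

1) Noise of the first kind puts a Gaussian disturbance $h$ in the primary channel and a rotated copy $Gh$ in the reference channel. An estimator that knows $G$ can cancel it.
2) Noise of the second kind leaves the primary channel alone and puts an unrelated Gaussian vector in the reference channel.

Both channels are multiplied by a label $z_G$, and labels of substantially different rotations are nearly orthogonal. Averaging covariances with similar labels preserves the reference. Averaging many covariances with different labels spreads the disturbance over many directions, and a nonlinear estimator can then remove it.

One might expect the label to reveal $G$, so that the estimator could check whether the reference is genuine. To prevent this, we multiply by means of the exterior product. This erases from the label exactly the action of $G$ on $h$, which is the information that the check would need.

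## III. PROOF OF THE THEOREM

We first construct the two sets, then prove (3), and finally give an estimator that achieves (4). Throughout,
$$k=\lfloor n^{1/21}\rfloor,\quad \beta=k^{-2},\quad p=k^6,\quad \theta=k^{-17/4},\quad \sigma^2=\theta^2/n, \tag{5}$$
and $k$ is assumed to be large. Note that $1/(\beta p)=\beta^2$, $\theta\le\beta$, and $\sigma^2\ge n^{-2}$.

### A. Form of the Sets

Let $V=V_1\oplus V_2$ with $V_1=\mathbb R^p$ and $V_2=\mathbb R^{2p}$. Let $\Lambda$ be the exterior algebra of $V$, with the inner product for which the increasing wedge products of an orthonormal basis are orthonormal. For $v\in V$, let $\iota_v$ be the adjoint of $\chi\mapsto v\wedge\chi$. The standard relation $\iota_v(v'\wedge\chi)+v'\wedge\iota_v\chi=\langle v,v'\rangle\chi$ gives
$$\begin{aligned}
\langle v\wedge\chi,v'\wedge\chi'\rangle
&=\langle v,v'\rangle\langle\chi,\chi'\rangle-\langle\chi,v'\wedge\iota_v\chi'\rangle\\
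&=\langle v,v'\rangle\langle\chi,\chi'\rangle-\langle\iota_{v'}\chi,\iota_v\chi'\rangle .
\end{aligned} \tag{6}$$
In particular, $\|v\wedge\chi\|\le\|v\|\|\chi\|$.

Let $\mathcal G$ be the set of linear isometries $G:V_1\to V_2$. Given an orthonormal basis $e_1,\dots,e_p$ of $V_1$, define
$$z_G=\bigwedge_{l=1}^p\left(\sqrt{1-\beta}+\sqrt\beta\;e_l\wedge Ge_l\right). \tag{7}$$
Vectors of this form are the paired states of Bardeen, Cooper, and Schrieffer [10]. We need the following properties, which are proved in the Appendix.

**Lemma 1:** *The vector $z_G$ has unit norm and does not depend on the choice of orthonormal basis. For $G,G'\in\mathcal G$ and $v\in V$,*
$$\|\iota_vz_G\|\le\sqrt\beta\,\|v\|, \tag{8}$$
$$\langle z_G,z_{G'}\rangle^2\le\exp\left(-\beta\|G-G'\|_{\rm F}^2/2\right), \tag{9}$$
$$\|z_G-z_{G'}\|\le p\,\|G-G'\|. \tag{10}$$

Each monomial of $z_G$ has equally many factors from $V_1$ and $V_2$. Therefore
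$$\langle h\wedge z_G,\;g\wedge z_{G'}\rangle=0,\qquad h\in V_1,\ g\in V_2. \tag{11}$$
Vectors of these two forms make up the primary and the reference channel, respectively.

Now fix a unit vector $u\in V_1$, and let $G_0$ be the restriction of $G$ to $u^\perp$. Define $z_{G_0}$ as in (7), using a basis of $u^\perp$. Then $z_G=(\sqrt{1-\beta}+\sqrt\beta\,u\wedge Gu)\wedge z_{G_0}$, so that
$$u\wedge z_G=\sqrt{1-\beta}\;u\wedge z_{G_0},\qquad Gu\wedge z_G=\sqrt{1-\beta}\;Gu\wedge z_{G_0}. \tag{12}$$
The first vector in (12) does not depend on $Gu$ and has norm $\sqrt{1-\beta}$. The second is linear in $Gu$.

The dimension of $\Lambda$ is exponential in $p$, so we map it into $\mathbb R^n$ by a random projection. Let
$$\mathcal S=\{v\wedge z_G:\ v\in V,\ \|v\|\le1,\ G\in\mathcal G\}.$$
The set $\mathcal G$ lies in the unit ball of a normed space of dimension $2p^2$. By (10) and the volume bound on covering numbers, for each $0<\delta\le1$ the set $\mathcal S$ has a $\delta$-net $\mathcal S_\delta\subset\mathcal S$ with
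$$\log|\mathcal S_\delta|\le cp^2\log(p/\delta). \tag{13}$$
Write $\gamma(\mathcal T)=E\sup_{s\in\mathcal T}|\langle g,s\rangle|$, where $g$ is a standard Gaussian vector. Dudley's inequality [11, Th. 8.1.3] and (13) give $\gamma(\mathcal S)\le cp\sqrt{\log p}$. If $A:\Lambda\to\mathbb R^n$ has independent $\mathcal N(0,1/n)$ entries, then the matrix deviation inequality [11, Th. 9.1.1] states that
$$E\sup_{s\in\mathcal T}\big|\,\|As\|-\|s\|\,\big|\le c\,\gamma(\mathcal T)/\sqrt n .$$
For $\mathcal T=\mathcal S+\mathcal S$, the right side is at most $ck^{-9/2}\sqrt{\log k}=o(\theta)$. Since $\mathcal S=-\mathcal S$, polarization shows that we can fix a matrix $A$ with
$$|\langle As,As'\rangle-\langle s,s'\rangle|\le\theta,\qquad s,s'\in\mathcal S. \tag{14}$$

The parameter set is
$$\mathcal K=\operatorname{conv}\{A(h\wedge z_G):\ h\in V_1,\ \|h\|\le2,\ G\in\mathcal G\}. \tag{15}$$
It is compact, convex and symmetric, and its radius is at most $2\sqrt{1+\theta}\le3$.

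A *noise of the first kind* is specified by $G\in\mathcal G$ and a scalar $\lambda$ with $|\lambda-1|\le\beta$. It is the Gaussian vector
$$\nu=(h+\lambda Gh)\wedge z_G,\qquad h\sim\mathcal N(0,I_p/p). \tag{16}$$

A *noise of the second kind* is specified by a unit vector $u\in V_1$, an isometry $G_0:u^\perp\to V_2$, and a scalar $\rho\in[0,2]$. Let $\Pi$ be the projection of $V_2$ onto the orthogonal complement of the range of $G_0$, which has dimension $p+1$. The noise is the Gaussian vector
$$\nu=\rho\sqrt{1-\beta}\;\zeta\wedge z_{G_0},\qquad \zeta\sim\mathcal N\big(0,\Pi/(p+1)\big). \tag{17}$$
Let $G_\zeta\in\mathcal G$ be the extension of $G_0$ defined by $G_\zeta u=\zeta/\|\zeta\|$. By (12), this noise can also be written as
$$\nu=\rho\;\zeta\wedge z_{G_\zeta}. \tag{18}$$

In both cases, $\nu$ is a linear function of a centered Gaussian vector $g$, namely $h$ or $\zeta$, and
$$\operatorname{Cov}(g)\preceq I/p,\qquad E\|g\|^2=1,\qquad \nu\in2\|g\|\,\mathcal S. \tag{19}$$

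The uncertainty set is
$$\mathcal Q=\operatorname{conv}\{A\operatorname{Cov}(\nu)A^*+\sigma^2I:\ \nu\text{ of the first or second kind}\}. \tag{20}$$
It is compact, because the covariances depend continuously on parameters that range over compact sets. By (14) and (19), each $C\in\mathcal Q$ satisfies $\mathrm{Tr}(C)\le4(1+\theta)+\theta^2\le5$. Also $C\succeq\sigma^2I\succeq n^{-2}I$.

### B. Unknown Covariance

We use the classical method of comparing two mixtures [12, Ch. 2]. Let $G$ be uniformly distributed on $\mathcal G$, let $h\sim\mathcal N(0,I_p/p)$ and $\xi\sim\mathcal N(0,I_n)$, and let $\lambda>0$ satisfy $(p+1)\lambda^2\sim\chi^2_{p+1}$. Take these four variables to be independent, and set
$$y=A\big((h+\lambda Gh)\wedge z_G\big)+\sigma\xi,\qquad X=A(h\wedge z_G).$$
Define the events
$$\mathcal E_1=\{|\lambda-1|\le\beta\},\qquad \mathcal E_2=\{0.99\le\|h\|^2\le4\}.$$
Since $|\lambda-1|\le|\lambda^2-1|$, Chebyshev's inequality gives $\Pr(\mathcal E_1^c)\le2/(p\beta^2)=2\beta$. Similarly, $\Pr(\mathcal E_2^c)\le c/p$.

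The vector $y$ has two exact descriptions. First, condition on $(G,\lambda)$. On $\mathcal E_1$, the conditional law of $y$ is that of the model (1) with $x=0$ and a covariance in $\mathcal Q$ of the first kind.

Second, let $u=h/\|h\|$, and condition on $h$ and on the restriction $G_0$ of $G$ to $u^\perp$. By (12), these determine $X$. The vector $Gu$ is conditionally uniform on the unit sphere in the range of $\Pi$, and is independent of $\lambda$. Hence $\zeta=\lambda Gu$ is conditionally $\mathcal N(0,\Pi/(p+1))$. By (12) again,
$$y=X+A\big(\|h\|\sqrt{1-\beta}\;\zeta\wedge z_{G_0}\big)+\sigma\xi .$$
On $\mathcal E_2$, the conditional law of $y$ is therefore that of the model (1) with $x=X\in\mathcal K$ and a covariance in $\mathcal Q$ of the second kind.

Let $\hat x$ be any estimator, and let $r$ be its worst-case MSE. The two descriptions give
$$E\big\{\|\hat x(y)\|^2\,1_{\mathcal E_1}\big\}\le r,\qquad E\big\{\|\hat x(y)-X\|^2\,1_{\mathcal E_2}\big\}\le r .$$
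We have $\|\hat x\|^2+\|\hat x-X\|^2\ge\|X\|^2/2$. By (12) and (14), $\|X\|^2\ge(1-\beta-\theta)\|h\|^2$. Thus
$$r\ge\frac{0.99}{4}\,(1-\beta-\theta)\Pr(\mathcal E_1\cap\mathcal E_2)\ge\frac15$$
for large $k$, which proves (3).

### C. Known Covariance

Fix any $C\in\mathcal Q$. It is a finite convex combination of the matrices in (20), with weights $\pi_j$. We may therefore represent the noise as
$$w=A\nu+\sigma\xi,\qquad \nu=\sum_j\sqrt{\pi_j}\,\nu_j,$$
where the $\nu_j$ are independent noises of the two kinds, and $\xi$ is an independent standard Gaussian vector.

Let $\mathcal J$ be the set of indices of the first kind. For $j\in\mathcal J$, write $\nu_j=(h_j+\lambda_jG_jh_j)\wedge z_j$ with $z_j=z_{G_j}$, and define
$$\Gamma=\sum_{j\in\mathcal J}\pi_jz_jz_j^*,\qquad \Xi=\sum_{j\in\mathcal J}\sqrt{\pi_j}\,z_jh_j^* .$$
The matrix $\Gamma$ is known and has trace at most one. The matrix $\Xi:V_1\to\Lambda$ is random. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $\Gamma$ whose eigenvalues are at least $\beta$.

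We read the two channels through the maps $L_G,U_G:V_1\to\Lambda$ given by
$$L_Ga=a\wedge z_G,\qquad U_Ga=Ga\wedge z_G .$$
The next lemma has two parts. The first shows that only $P\Xi$ matters in the primary channel. The second shows that the reference channel measures $\Xi$ accurately, whatever the weights $\pi_j$ are.

**Lemma 2:** *We have*
$$E\max_{G\in\mathcal G}\|L_G^*\nu-\Xi^*Pz_G\|\le12\sqrt\beta, \tag{21}$$
*and, for every fixed $G\in\mathcal G$,*
$$E\|U_G^*\nu-\Xi^*z_G\|^2\le24\beta^2. \tag{22}$$

*Proof:* Define the random map $B:V_1\to\Lambda$ by
$$Ba=\sum_{j\in\mathcal J}\sqrt{\pi_j}\;h_j\wedge\iota_az_j .$$
By (11) and the first line of (6), $\langle L_Ga,\nu\rangle=\langle z_G,(\Xi-B)a\rangle$. Hence, simultaneously for all $G$,
$$\|L_G^*\nu-\Xi^*Pz_G\|\le\|(I-P)\Xi\|+\|B\|.$$
Both $Y=(I-P)\Xi$ and $Y=B$ are centered Gaussian matrices that satisfy
$$E\|Ya\|^2\le\beta,\qquad E\langle\psi,Ya\rangle^2\le\beta/p \tag{23}$$
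for all unit vectors $a\in V_1$ and $\psi\in\Lambda$. For the first matrix, this holds because $Ya$ has covariance $(I-P)\Gamma/p$. For the second, it holds because $h\mapsto h\wedge\iota_az_j$ has norm at most $\sqrt\beta$ by (8). We show in the Appendix that (23) implies $E\|Y\|\le6\sqrt\beta$. This proves (21).

The vector in (22) equals $\sum_j\sqrt{\pi_j}\,f_j$, where
$$f_j=\begin{cases}U_G^*\nu_j-\langle z_G,z_j\rangle h_j,&j\in\mathcal J,\\ U_G^*\nu_j,&j\notin\mathcal J.\end{cases}$$
The $f_j$ are independent and centered, so it suffices to show that $E\|f_j\|^2\le24\beta^2$ for each $j$. By (8) and the second line of (6), for $g\in V_2$ and $G'\in\mathcal G$,
$$\big\|U_G^*(g\wedge z_{G'})-\langle z_G,z_{G'}\rangle\,G^*g\big\|\le\beta\|g\|. \tag{24}$$
We also use the inequality $De^{-\beta D/2}\le1/\beta$, valid for $D\ge0$.

Suppose that $j\in\mathcal J$, and let $D=\|G-G_j\|_{\rm F}^2$. By (11), (24), $|\lambda_j-1|\le\beta$ and $G^*G=I$,
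$$\|f_j\|\le2\beta\|h_j\|+|\langle z_G,z_j\rangle|\;\|G^*(G_j-G)h_j\| .$$
Then (9) gives
$$E\|f_j\|^2\le8\beta^2+2e^{-\beta D/2}D/p\le10\beta^2 .$$

Suppose next that $\nu_j$ is of the second kind, with parameters $(u,G_0,\rho)$. Let $D$ be the squared Frobenius norm of $G-G_0$ on $u^\perp$. For every $\zeta$ we have $\|G-G_\zeta\|_{\rm F}^2\ge D$. Hence (18), (24) and (9) give
$$\|f_j\|\le2\left(\beta\|\zeta\|+e^{-\beta D/4}\|G^*\zeta\|\right).$$
Since $\Pi G=\Pi(G-G_0)$ on $u^\perp$, and $\|\Pi Gu\|\le1$,
$$E\|G^*\zeta\|^2=\frac{\|\Pi G\|_{\rm F}^2}{p+1}\le\frac{D+1}{p}.$$
It follows that $E\|f_j\|^2\le8\big(\beta^2+2/(\beta p)\big)=24\beta^2$. ∎

We next bound the effect of the projection $A$ and of the white noise $\sigma\xi$.

**Lemma 3:** *Let $\eta=A^*w-\nu$. Then $E\langle s,\eta\rangle^2\le6\theta^2/p$ for every $s\in\mathcal S$, and*
$$E\max_{s\in\mathcal S}|\langle s,\eta\rangle|\le c/k .$$

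*Proof:* We have
$$\langle s,\eta\rangle=\sum_j\sqrt{\pi_j}\,\langle s,(A^*A-I)\nu_j\rangle+\sigma\langle As,\xi\rangle .$$
By (14) and (19), $\langle s,(A^*A-I)\nu_j\rangle$ is a linear functional, of norm at most $2\theta$, of a Gaussian vector with covariance at most $I/p$. Its variance is therefore at most $4\theta^2/p$. The last term has variance at most $2\sigma^2\le2\theta^2/p$. This proves the first claim.

By (13) with $\delta=\sqrt\theta$, the expected maximum of $|\langle s,\eta\rangle|$ over $\mathcal S_\delta$ is at most
$$c\,\theta\sqrt{p\log k}=ck^{-5/4}\sqrt{\log k}.$$
If $s,s'\in\mathcal S$ and $\|s-s'\|\le\sqrt\theta$, then (14) gives $\|A(s-s')\|^2\le5\theta$. Consequently,
$$|\langle s-s',\eta\rangle|\le\sqrt{5\theta}\,\|w\|+\sqrt\theta\,\|\nu\| .$$
Since $E\|w\|^2\le5$ and $E\|\nu\|^2\le4$, the right side has mean at most $7\sqrt\theta\le7/k$. ∎

The estimator has two stages. It first estimates $P\Xi$ from the reference channel by
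$$\hat\Xi=\Gamma^\dagger P\sum_{j\in\mathcal J}\pi_j\,z_j\big(U_{G_j}^*A^*y\big)^*, \tag{25}$$
where $\Gamma^\dagger$ is the pseudoinverse. It then takes $\hat x$ to be the minimum-norm minimizer over $x'\in\mathcal K$ of the convex function
$$\Psi(x')=\max_{G\in\mathcal G}\big\|L_G^*A^*(y-x')-\hat\Xi^*z_G\big\|. \tag{26}$$

To analyze the first stage, let $d_j=U_{G_j}^*A^*y-\Xi^*z_j$. Since $A^*y=A^*x+\nu+\eta$,
$$d_j=U_{G_j}^*A^*x+\big(U_{G_j}^*\nu-\Xi^*z_j\big)+U_{G_j}^*\eta .$$
The first term has norm at most $2\theta$ by (11), (14) and (15). The second is bounded by (22). The third has second moment at most $6\theta^2$, by Lemma 3 applied to each of its $p$ coordinates. Thus $E\|d_j\|^2\le c\beta^2$.

Because $P\Xi=\Gamma^\dagger P\,\Gamma\Xi$, we have
$$\hat\Xi-P\Xi=\Gamma^\dagger P\sum_{j\in\mathcal J}\pi_jz_jd_j^* .$$
Let $Z$ be the matrix with columns $\sqrt{\pi_j}\,z_j$. Then $ZZ^*=\Gamma$, so that $\|\Gamma^\dagger PZ\|^2=\|\Gamma^\dagger P\|\le1/\beta$. Hence
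$$E\|\hat\Xi-P\Xi\|^2\le\frac1\beta\sum_{j\in\mathcal J}\pi_jE\|d_j\|^2\le c\beta. \tag{27}$$

For the second stage, note that at the true parameter
$$\Psi(x)\le\max_{G}\|L_G^*\nu-\Xi^*Pz_G\|+\max_{s\in\mathcal S}|\langle s,\eta\rangle|+\|\hat\Xi-P\Xi\| .$$
By (21), Lemma 3 and (27), $E\Psi(x)\le c/k$. Since $\Psi(\hat x)\le\Psi(x)$, the triangle inequality gives
$$\max_G\|L_G^*A^*(\hat x-x)\|\le2\Psi(x).$$
By (15), it follows that $|\langle x',\hat x-x\rangle|\le4\Psi(x)$ for every $x'\in\mathcal K$. Taking $x'=\hat x$ and $x'=x$, we obtain
$$E\|\hat x-x\|^2\le8E\Psi(x)\le c/k ,$$
uniformly over $x\in\mathcal K$ and $C\in\mathcal Q$.

If the covariance is $tC$ with $t\ge1$, we use the same estimator, with the same $\Gamma$ and $P$. The random quantities $\nu$, $\eta$ and $\Xi$ are multiplied by $\sqrt t$, so the same steps give $E\Psi(x)\le c\sqrt t/k$. This proves (4) and completes the proof of Theorem 1.

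## IV. OTHER UNCERTAINTY SETS

### A. Arbitrary Convex Uncertainty

The gap in Theorem 1 cannot be more than polynomial. This follows from the standard two-point argument based on the modulus of continuity, as in [5].

**Proposition 1:** *For every $H$, every compact convex $\mathcal K=-\mathcal K$, and every compact convex set $\mathcal Q$ of positive definite $n\times n$ matrices,*
$$R(\mathcal K,\mathcal Q)\le7(n+4)\sup_{C\in\mathcal Q}R(\mathcal K,C).$$

*Proof:* Let $\bar C$ maximize $\log\det C$ over $\mathcal Q$. The first-order condition gives $\mathrm{Tr}(\bar C^{-1}C)\le n$ for all $C\in\mathcal Q$. Write $|v|^2=v^*\bar C^{-1}v$, and let
$$\omega=\max\{\|v\|^2:\ v\in\mathcal K,\ |Hv|\le1\}.$$
By scaling, $\|v\|^2\le\omega(1+|Hv|^2)$ for all $v\in\mathcal K$.

Let $\hat x$ minimize $|y-Hx'|$ over $x'\in\mathcal K$. Projection onto a convex set is a contraction, so $|H(\hat x-x)|\le|w|$. Since $(\hat x-x)/2\in\mathcal K$, the MSE is at most $\omega(4+E|w|^2)\le\omega(n+4)$.

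Now let $v$ attain $\omega$. Under the covariance $\bar C$, every test between $v$ and $-v$ has average error probability at least $\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function. Applying this to the test that selects the point nearer to the estimate gives $R(\mathcal K,\bar C)\ge\omega/7$. ∎

For large $n$, the largest possible ratio of the two risks therefore lies between $n^{1/21}/c$ and $7(n+4)$. We have not determined its exponent.

### B. Structured Uncertainty

In the uncertainty model of [3], a known matrix diagonalizes $HH^*$ and all the covariances. This structure does not restore the principle up to a constant, once the norm ball is replaced by a general convex set.

**Theorem 2:** *For every sufficiently large $N$ there exist a compact convex set $\mathcal K'=-\mathcal K'\subset\mathbb R^N$ and a compact convex set $\mathcal Q'$ of positive definite diagonal matrices such that, with $H=I$,*
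$$R(\mathcal K',\mathcal Q')\ge\frac16,\qquad \sup_{C\in\mathcal Q'}R(\mathcal K',C)\le c(\log N)^{-1/43}.$$

*Proof:* Let $n=\lfloor(\log N)^{21/43}\rfloor$, and take $\mathcal K$ and $\mathcal Q$ from Theorem 1. Estimators of $x$ may be taken to have values in $\mathcal K$, so that their loss is at most $36$.

Let $C_1,\dots,C_M\in\mathcal Q$ be an $(n^{-3}/2)$-net of $\mathcal Q$ in the Frobenius norm, with $M\le(1+20n^3)^{n^2}$. Let $\mathcal U$ be the set of probability vectors $\pi$ whose $M$ entries are all at least $\alpha$. Choose $\alpha>0$ so small that
$$\mathcal Q_0=\Big\{\sum_i\pi_iC_i:\ \pi\in\mathcal U\Big\}\subset\mathcal Q$$
is $n^{-3}$-dense in $\mathcal Q$.

If $C,C'\in\mathcal Q$ and $\|C-C'\|_{\rm F}\le n^{-3}$, then $\|C^{-1/2}C'C^{-1/2}-I\|_{\rm F}\le1/n$. By Pinsker's inequality, $\mathcal N(x,C)$ and $\mathcal N(x,C')$ are then within $1/n$ in total variation. Therefore
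$$R(\mathcal K,\mathcal Q_0)\ge\frac15-\frac{36}{n}. \tag{28}$$

Let $W=[C_1^{1/2}\ \cdots\ C_M^{1/2}]$ and $\Delta_\pi=\operatorname{diag}(\pi_1I_n,\dots,\pi_MI_n)$, so that $W\Delta_\pi W^*=\sum_i\pi_iC_i$. For positive $r$, $\tau$ and $\epsilon$, define
$$\mathcal K'=\big\{\big(x,\ \epsilon(W^\dagger x+b)\big):\ x\in\mathcal K,\ b\in\ker W,\ \|b\|\le r\big\},$$
$$\mathcal Q'=\big\{\operatorname{diag}(\tau^2I_n,\ \epsilon^2\Delta_\pi):\ \pi\in\mathcal U\big\}.$$
Let $\Pi_0$ be the orthogonal projection onto $\ker W$. After an invertible linear change of variables, the observation is
$$\big(x+\tau\xi,\ \ x+Ww',\ \ b+\Pi_0w'\big), \tag{29}$$
where $\xi\sim\mathcal N(0,I_n)$ and $w'\sim\mathcal N(0,\Delta_\pi)$ are independent. The middle component follows the model of Theorem 1, with a covariance in $\mathcal Q_0$.

Give $b$ the uniform distribution on its ball. As $r,\tau\to\infty$, the total variation distance between the laws of (29) and of $(\tau\xi,\,x+Ww',\,b)$ tends to zero, uniformly in $x$ and $\pi$. In the latter triple, the first and third components are independent of the middle one, and their laws do not involve $(x,\pi)$. By Jensen's inequality, they cannot reduce the minimax MSE. In view of (28), we can therefore fix $r$ and $\tau$ so that $R(\mathcal K',\mathcal Q')\ge1/6$ for every $\epsilon>0$.

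Now choose $\epsilon$ so small that the second block of every vector in $\mathcal K'$ has squared norm at most $1/n$. When $\pi$ is known, estimate this block by zero, and estimate $x$ from the middle component of (29). By Theorem 1, the MSE is at most
$$cn^{-1/21}+1/n\le c(\log N)^{-1/43}.$$

The dimension of this example is $n(M+1)\le\exp(cn^2\log n)\le N$. To reach dimension $N$, append coordinates in which the parameter is zero and the noise has unit variance. ∎

We do not know whether a polynomial gap is possible with diagonal covariances. We also leave open how large the gap can be when noise-only training samples are available, as in the simulation of [3].

## APPENDIX

In this Appendix, we prove Lemma 1 and the bound on Gaussian matrices used in Lemma 2.

*Proof of Lemma 1:* Write $g_l=Ge_l$. The elements $e_l\wedge g_l$ commute and square to zero. Therefore
$$z_G=(1-\beta)^{p/2}\exp\Big(\sqrt{\tfrac{\beta}{1-\beta}}\;\sum_le_l\wedge Ge_l\Big).$$
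The sum in the exponent is unchanged by an orthogonal change of basis, and hence so is $z_G$.

Expanding (7) over the subsets $S$ of $\{1,\dots,p\}$ gives the standard overlap formula
$$\langle z_G,z_{G'}\rangle=\sum_S(1-\beta)^{p-|S|}\beta^{|S|}\det\big((G^*G')_{S,S}\big)=\det T,$$
where $T=(1-\beta)I+\beta G^*G'$. Taking $G'=G$ shows that $\|z_G\|=1$. Since $T=G^*((1-\beta)G+\beta G')$,
$$\|T\|_{\rm F}^2\le\|(1-\beta)G+\beta G'\|_{\rm F}^2=p-\beta(1-\beta)\|G-G'\|_{\rm F}^2 .$$
The arithmetic–geometric mean inequality gives $(\det T)^2\le(\|T\|_{\rm F}^2/p)^p$. Since $\beta\le1/2$, this proves (9).

Let $z^{(l)}$ be the product (7) with its $l$th factor omitted. Then
$$\iota_{e_l}z_G=\sqrt\beta\;g_l\wedge z^{(l)},\qquad \iota_{g_l}z_G=-\sqrt\beta\;e_l\wedge z^{(l)} .$$
These $2p$ vectors have norm $\sqrt\beta$. They are orthogonal, because each is identified by the one unpaired factor in its monomials. Moreover, $\iota_vz_G=0$ when $v$ is orthogonal to all the $e_l$ and $g_l$. This proves (8).

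Finally, if $\chi$ does not involve $e_l$ and $g\in V_2$ is a unit vector, then
$$\big\|\big(\sqrt{1-\beta}+\sqrt\beta\,e_l\wedge g\big)\wedge\chi\big\|^2=(1-\beta)\|\chi\|^2+\beta\|g\wedge\chi\|^2\le\|\chi\|^2 .$$
Thus any product of such factors, with distinct indices $l$, has norm at most one. Replacing the factors of $z_G$ by those of $z_{G'}$ one at a time gives
$$\|z_G-z_{G'}\|\le\sqrt\beta\sum_l\|(G-G')e_l\|,$$
which proves (10). ∎

*Proof that (23) implies $E\|Y\|\le6\sqrt\beta$:* Let $\mathcal T$ be a $1/2$-net of the unit sphere of $V_1$ with at most $5^p$ points. Then $\|Y\|\le2\max_{a\in\mathcal T}\|Ya\|$. By (23), $E\|Ya\|\le\sqrt\beta$, and $\|Ya\|$ is a $\sqrt{\beta/p}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration [13, Th. 5.5], for every real $\mu$,
$$E\exp\big(\mu(\|Ya\|-E\|Ya\|)\big)\le\exp\big(\mu^2\beta/(2p)\big).$$
The maximal inequality for sub-Gaussian variables now gives
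$$E\|Y\|\le2\left(\sqrt\beta+\sqrt{2\beta\log5}\right)\le6\sqrt\beta .\qquad∎$$
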